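\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\cbox}[1]{[\!\langle #1\rangle\!]}
\newcommand{\cdia}[1]{\langle\![#1]\!\rangle}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\Kh}{\widehat K}
\newcommand{\Eh}{\widehat E}
\newcommand{\LEL}{\mathcal L_{EL}}
\newcommand{\B}{\mathbf B}
\newcommand{\F}{\mathbf F}
\newcommand{\Fp}{\mathbf F^{+}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\tile}{\mathit{tile}}
\newcommand{\wire}{\mathit{wire}}

\title{Finitary Axiomatisations of Coalition and Group Announcement Logic
for Tame Formulas and for Factual Models}
\author{Claude}
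\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition and Group Announcement Logic describes what agents can achieve by
speaking in public, with or without opposition. The axiomatisation proposed for
it by Galimullin and Alechina has rules with infinitely many premises. Assuming
infinitely many propositional variables, we show that finitary rules suffice
under a restriction on either the formulas or the models. Our first system is
sound on all epistemic models and complete for \emph{tame} formulas, in which
explicit announcements are quantifier-free and every quantifier evaluated after
an update is a positively occurring group box. Our second system is sound and
complete for the entire language over \emph{factual} models, in which every
formula is equivalent to a Boolean one. The first result is sharp: with at least
two agents, allowing a single quantifier occurrence to violate tameness makes
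validity $\Pi^1_1$-hard.
\end{abstract}

\section{Introduction}

Suppose that Dana, Eli and Fay share a flat, and that a present for Fay was
delivered while she was out. Dana and Eli saw it arrive. If the courier comes
back and mentions the delivery in front of everybody, Fay learns about it too.
Updates of this kind are the subject of Public Announcement Logic
($\mathbf{PAL}$) \cite{plaza}. If the courier stays away, there is still
\emph{something} Dana can say that would inform Fay, and Group Announcement
Logic ($\mathbf{GAL}$) \cite{gal} has a quantifier to express this. Dana cannot
keep the surprise on her own, since Eli may speak, but the two of them together
can keep it whatever Fay says. Such claims belong to Coalition Announcement
Logic ($\mathbf{CAL}$) \cite{cal}, whose operators are modelled on those of
Coalition Logic \cite{pauly}. Two features of the story matter for this paper.
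The quantifiers in our claims range over what can be said in the initial
situation, and the two possible states differ on a plain fact, the delivery. We
show that either feature is enough for a finitary axiomatisation.

Galimullin and Alechina \cite{ga17} combined the two quantifiers in Coalition
and Group Announcement Logic ($\mathbf{CoGAL}$), proposed an infinitary
axiomatisation, and asked for a finitary one. They later reported a gap in their
completeness proof, and established completeness of an infinitary system for a
larger language with relativised group announcements \cite{ga18,g21}. Finitary
rules, in which a fresh variable stands for an arbitrary announcement, had been
proposed for arbitrary and for group announcements \cite{apal,gal}, but turned
out to be unsound (\cite{kuijer}; see also \cite{gk}). Rules of this kind have
since been recovered by changing the logic. Van Ditmarsch and French
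\cite{bapal} let the quantifier range over Boolean formulas only. Baltag,
\"Ozg\"un and Vargas Sandoval \cite{memory}, whose work is the closest to ours,
add a memory of the initial situation to the models, and operators that access
it to the language. In that setting they axiomatise group announcements
finitarily and reduce coalition announcements to them.

We keep the language and the truth definition of $\mathbf{CoGAL}$. Our main
result, Proposition~\ref{prop:complete}, concerns two finitary systems. The
system $\F$ is sound on all epistemic models and proves every valid \emph{tame}
formula. Tame formulas may use group and coalition quantifiers of either
polarity in the initial model, under any number of knowledge operators. After an
update they may use only positive occurrences of $[G]$, and their explicit
announcements are quantifier-free. The system $\Fp$ is sound and complete for
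the whole language over \emph{factual} models, a class that contains every
finite model whose states have distinct valuations. Neither system needs
necessity forms. The same proof shows that for \emph{existential} formulas,
whose only quantifiers are group diamonds outside announced formulas, no
quantifier rule is needed at all.

We also show that the system of \cite{ga17} is incomplete already for tame
formulas (Proposition~\ref{prop:incomplete}), and that with two or more agents
neither of our syntactic conditions can be waived for even one quantifier
occurrence (Proposition~\ref{prop:hard}).

\section{Coalition and Group Announcement Logic}

\subsection{Syntax and Semantics}

We fix a finite non-empty set of agents $A$ and a countably infinite set of
variables $P$.

\begin{definition}[Language]
Formulas are given by
\[
\varphi ::= \top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid
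K_a\varphi\mid[\varphi]\varphi\mid[G]\varphi\mid\cbox G\varphi,
\]
where $p\in P$, $a\in A$ and $G\subseteq A$. The other connectives and the duals
$\Kh_a$, $\dia\theta$, $\dia G$, $\cdia G$ are the usual abbreviations. We call
$[G]$ and $\cbox G$ \emph{quantifiers}. In $[\theta]\varphi$, the formula
$\theta$ is \emph{announced} and $\varphi$ is the \emph{scope}. The set $\LEL$
of \emph{epistemic} formulas consists of those without quantifiers and
announcements. The set $\LEL^G$ consists of the formulas
$\bigwedge_{i\in G}K_i\psi_i$ with $\psi_i\in\LEL$; the empty conjunction is
$\top$.
\end{definition}

We put $E\varphi:=\bigwedge_{i\in A}K_i\varphi$ and
$\Eh\varphi:=\neg E\neg\varphi$. For a possibly empty sequence of formulas
$\sigma=\theta_1\ldots\theta_k$, we write $[\sigma]$ for
$[\theta_1]\cdots[\theta_k]$ and $\dia\sigma$ for
$\dia{\theta_1}\cdots\dia{\theta_k}$.

\begin{definition}[Semantics]
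An \emph{epistemic model} $M=(W,\sim,V)$ has a set of states $W$, an equivalence
relation $\sim_a$ on $W$ for each agent $a$, and a valuation
$V:P\to\mathcal P(W)$. Its restriction to $X\subseteq W$ is $M|X$. We write
$\ext\varphi_M$ for the set of states where $\varphi$ is true, and $M^\varphi$
for $M|\ext\varphi_M$. A \emph{$G$-set} of $M$ is a set $\ext\psi_M$ with
$\psi\in\LEL^G$. The Boolean clauses are standard, and
\[
\begin{array}{lcl}
(M,w)\models K_a\varphi&\text{iff}&(M,v)\models\varphi\text{ for all }v\sim_a w,\\
(M,w)\models[\theta]\varphi&\text{iff}&(M,w)\models\theta\text{ implies }(M^\theta,w)\models\varphi,\\
(M,w)\models[G]\varphi&\text{iff}&(M|Y,w)\models\varphi\text{ for every $G$-set }Y\ni w\text{ of }M,\\
(M,w)\models\cbox G\varphi&\text{iff}&\text{for every $G$-set $Y\ni w$ of $M$ there is}\\
&&\text{an $(A\setminus G)$-set $Z\ni w$ of $M$ with }(M|(Y\cap Z),w)\models\varphi.
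\end{array}
\]
A formula is \emph{valid} if it is true at every state of every model.
\end{definition}

These are the clauses of \cite{ga17}, written in terms of sets. Announcing the
members of $\sigma$ in turn leads from $M$ to $M|X$ with
$X=\ext{\dia\sigma\top}_M$, and $\ext\varphi_{M|X}=\ext{\dia\sigma\varphi}_M$.
Every quantifier-free formula is equivalent to an epistemic one \cite{plaza}.
Paths, distances and components refer to the union of the relations $\sim_a$.

\begin{lemma}\label{lem:component}
If $U$ is a union of components of $M$, then $M$ and $M|U$ satisfy the same
formulas at every state of $U$.
\end{lemma}

\begin{proof}
For epistemic formulas this is a routine induction. Hence the $G$-sets of $M|U$
are the intersections of $U$ with the $G$-sets of $M$. The general case follows
by induction on the formula, for all $M$ and $U$ at once, because $U\cap X$ is a
union of components of $M|X$.
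\end{proof}

We now define the restrictions. Once abbreviations have been unfolded, an
occurrence of a quantifier is \emph{positive} if it lies under an even number of
negations, and \emph{negative} otherwise. It is \emph{inner} if it lies in the
scope of an announcement or of another quantifier.

\begin{definition}[Tame and existential formulas]
A formula is \emph{tame} if all formulas announced in it are quantifier-free and
every inner quantifier occurrence is a positive occurrence of some $[G]$. It is
\emph{existential} if all formulas announced in it are quantifier-free and every
quantifier occurrence is a negative occurrence of some $[G]$.
\end{definition}

For example, $K_a\cdia{\{a\}}(K_bp\wedge\neg K_cp)$ is tame: it says that $a$
knows she can inform $b$ without informing $c$, whatever the others say. The
axioms of Coalition Logic with quantifier-free arguments are tame. So are
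$\dia G\dia H\varphi\to\dia{G\cup H}\varphi$ and the interaction axiom of
\cite{ga17},
\begin{equation}\tag{A11}
\cdia G\varphi\to\dia G[A\setminus G]\varphi,
\end{equation}
for quantifier-free $\varphi$. The formula $[p]\dia GK_bq$ is existential but
not tame.

\begin{definition}[Factual model]
A model $M$ is \emph{factual} if for every formula $\varphi$ there is a Boolean
combination $\beta$ of variables with $\ext\varphi_M=\ext\beta_M$.
\end{definition}

A finite model whose states have pairwise distinct valuations is factual, since
all its subsets have Boolean definitions. If $M$ is factual, then so is
$M^\theta$: a Boolean equivalent of $\dia\theta\varphi$ in $M$ is an equivalent
of $\varphi$ in $M^\theta$.

\subsection{Axiomatisation and Some Logical Properties}

Given distinct variables $p_i$ $(i\in A)$, we write $p_G$ for
$\bigwedge_{i\in G}K_ip_i$.

\begin{definition}[Axiomatisations]\label{def:systems}
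The \emph{base system} $\B$ has the following axioms and rules.
\[
\begin{array}{ll@{\qquad}ll}
(A0)&\text{propositional tautologies}&
(A7)&[\theta](\varphi\wedge\psi)\leftrightarrow([\theta]\varphi\wedge[\theta]\psi)\\
(A1)&K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi)&
(A8)&[\theta]K_a\varphi\leftrightarrow(\theta\to K_a[\theta]\varphi)\\
(A2)&K_a\varphi\to\varphi&
(A9)&[\theta][\psi]\varphi\leftrightarrow[\theta\wedge[\theta]\psi]\varphi\\
(A3)&K_a\varphi\to K_aK_a\varphi&
(A10)&[G]\varphi\to[\psi]\varphi,\ \psi\in\LEL^G\\
(A4)&\neg K_a\varphi\to K_a\neg K_a\varphi&
(R0)&\text{from $\varphi$ and $\varphi\to\psi$ infer }\psi\\
(A5)&[\theta]p\leftrightarrow(\theta\to p)&
(R1)&\text{from $\varphi$ infer }K_a\varphi\\
(A6)&[\theta]\neg\varphi\leftrightarrow(\theta\to\neg[\theta]\varphi)&
(R2)&\text{from $\varphi$ infer }[\theta]\varphi
\end{array}
\]
It also has the distribution axiom
$[\theta](\varphi\to\psi)\to([\theta]\varphi\to[\theta]\psi)$.

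The \emph{quantifier rules} $Q1$--$Q3$ have the common form
\[
\text{from}\quad\alpha\to[\sigma]\pi_n\quad\text{infer}\quad\alpha\to[\sigma]\gamma,
\]
where $n$ is any one natural number and $\pi_n$ and $\gamma$ are as follows.
\[
\begin{array}{l|l|l}
&\pi_n&\gamma\\\hline
(Q1)&[p_G]\varphi&[G]\varphi\\
(Q2)&[\psi\wedge p_{A\setminus G}]\neg\varphi&\psi\to\neg\cbox G\varphi,\quad\psi\in\LEL^G\\
(Q3)&\bigl(q\wedge E^n(q\leftrightarrow p_G)\bigr)\to\dia{A\setminus G}\dia q\varphi&\cbox G\varphi
\end{array}
\]
The variables $p_i$ and $q$ must be distinct and absent from the conclusion. The
\emph{naming rule} is
\[
(Q4)\quad\text{from $E^n(q\leftrightarrow\theta)\to\alpha$ infer $\alpha$,
where $q$ occurs in neither $\theta$ nor $\alpha$.}
\]
The system $\F$ is $\B$ with those instances of $Q1$--$Q3$ whose conclusion is
tame. The system $\Fp$ is $\B$ with all instances of $Q1$--$Q4$.
\end{definition}

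All three systems are \emph{finitary}: axioms and rule instances are decidable,
and each rule has finitely many premises. Rule $Q1$ is a form of the
fresh-variable rule of \cite{apal,gal}. Rule $Q3$ deals with the fact that a
coalition and its opponents speak simultaneously. The variable $q$ records what
the coalition says. The opponents then choose their reply in the unchanged
model, and $q$ is announced afterwards. This has the effect of a simultaneous
announcement because the reply cannot change the truth value of a variable.

Rule $Q2$ has no counterpart in \cite{ga17}. That system consists of
$A0$--$A11$, $R0$--$R2$, necessitation for the two quantifiers, and two
infinitary rules. The first of these infers $\eta([G]\varphi)$ from all
$\eta([\psi]\varphi)$ with $\psi\in\LEL^G$, and the second has the conclusion
$\eta(\cbox G\varphi)$. Here $\eta$ is a necessity form, that is, a context
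built from the prefixes $\chi\to{}$, $K_a$ and $[\chi]$. Its completeness was
left open in \cite{ga18}.

\begin{proposition}\label{prop:incomplete}
The valid tame formula $\cdia G\top$ is not derivable in the system of
\cite{ga17}.
\end{proposition}

\begin{proof}
Let $\varphi^*$ result from replacing every maximal subformula $\cbox H\chi$ of
$\varphi$ by $\top$. This takes instances of $A0$--$A10$ to instances of the
same axioms, and instances of $A11$ to implications with antecedent $\neg\top$.
The conclusions of the two coalition rules become formulas $\eta(\top)$, which
are valid. Instances of the other rules become instances of the same rules,
which preserve validity. So $\varphi^*$ is valid for every theorem $\varphi$.
But $(\cdia G\top)^*=\neg\top$.
\end{proof}

In $\F$ this formula follows from $Q2$ with $\varphi=\neg\top$ and
$\psi=\bigwedge_{i\in G}K_i\top$.

To prove soundness we have to give a name to an announcement. The difficulty is
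that a new variable may preserve a distinction that an update would otherwise
erase, and so enlarge the range of inner quantifiers. The next lemma describes
when this does no harm.

Let $M=(W,\sim,V)$, let $Q\subseteq P$ be finite, let $r_1,\dots,r_k\notin Q$ be
distinct variables, and let $Y_1,\dots,Y_k\subseteq W$. A \emph{revaluation}
$M'=(W,\sim,V')$ agrees with $M$ on $Q$, has $V'(r_j)=Y_j$, and uses the
infinitely many remaining variables to list exactly the sets $V(p)$, $p\in P$.

\begin{lemma}\label{lem:reval}
Let the variables of $\varphi$ lie in $Q$, and let $w\in X\subseteq W$.
\begin{enumerate}
\item If $\varphi$ is existential and $(M|X,w)\models\varphi$, then
$(M'|X,w)\models\varphi$.
\item Suppose that each $Y_j$ is defined in $M$ by an epistemic formula. Then
$M$ and $M'$ have the same $G$-sets. If moreover $\neg\varphi$ is tame and
$(M,w)\models\varphi$, then $(M',w)\models\varphi$.
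\item Suppose that $M$ is factual and each $Y_j$ is defined in $M$ by a formula.
Then $M'$ is factual, $M|X$ and $M'|X$ have the same $G$-sets, and
$\ext\varphi_{M|X}=\ext\varphi_{M'|X}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every $V(p)$ is the value of a variable in $M'$, so every $G$-set of $M|X$
is a $G$-set of $M'|X$. After negations are pushed inwards, $\varphi$ is built
from quantifier-free formulas by $\wedge$, $\vee$, $K_a$, $\Kh_a$, $\dia G$, and
$[\theta]$, $\dia\theta$ with quantifier-free $\theta$. Quantifier-free formulas
over $Q$ have the same extension in $M|X$ and $M'|X$. The claim follows by
induction, for all $X$ at once.

(2) Substituting definitions for variables shows that epistemic formulas define
the same sets in $M$ and $M'$. So the $G$-sets coincide. After negations are
pushed inwards, $\varphi$ is built by $\wedge$, $\vee$, $K_a$, $\Kh_a$ from
existential formulas and from formulas $O\chi$, where $\chi$ is existential and
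$O$ is one of $[G]$, $\cbox G$, $\cdia G$. The operator $O$ ranges over the same
sets in both models, so the truth of $O\chi$ transfers by (1). The other
operators are monotone.

(3) For each $p$, choose a Boolean formula $s(p)$ that defines $V'(p)$ in $M$,
with $s(p)=p$ for $p\in Q$. Restriction does not change the truth value of a
Boolean formula. Hence the variables generate the same Boolean algebra in $M|X$
and in $M'|X$, and these models have the same $G$-sets. Extend $s$ to a
substitution. By induction, $\ext\chi_{M'|X}=\ext{s(\chi)}_{M|X}$ for all
formulas $\chi$ and all $X$. Taking $X=W$ shows that $M'$ is factual, and taking
$\chi=\varphi$ gives the last claim.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\F$ is valid. Every theorem of $\Fp$ is true at every state of
every factual model.
\end{proposition}

\begin{proof}
The axioms are valid, and $R0$--$R2$ preserve validity on any class of models
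that is closed under updates. We treat $Q1$--$Q3$ for both systems together.
Suppose that $\alpha\to[\sigma]\gamma$ is false at $(M,w)$, and that either this
formula is tame or $M$ is factual. Let $Q$ be its set of variables and let
$X=\ext{\dia\sigma\top}_M$. Then $(M,w)\models\alpha$, $w\in X$ and
$(M|X,w)\not\models\gamma$.

In each case below we revalue the fresh variables by sets
$\ext\chi_{M|X}=\ext{\dia\sigma\chi}_M$ with $\chi\in\LEL$. In the tame case
$\sigma$ is quantifier-free, so these sets have epistemic definitions in $M$ and
Lemma~\ref{lem:reval}(2) applies. In the factual case Lemma~\ref{lem:reval}(3)
applies, and $M'$ is factual. Either way $(M',w)\models\alpha$, and $\sigma$
leads from $M'$ to $M'|X$. It remains to refute $\pi_n$ at $(M'|X,w)$.

\emph{Case $Q1$.} Some $\bigwedge_{i\in G}K_i\chi_i\in\LEL^G$ defines in $M|X$ a
set $Y\ni w$ with $(M|Y,w)\models\neg\varphi$. Put
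$V'(p_i)=\ext{\chi_i}_{M|X}$. Then $p_G$ defines $Y$ in $M'|X$. In the tame case
$\neg\varphi$ is existential. So $(M'|Y,w)\models\neg\varphi$ by
Lemma~\ref{lem:reval}(1) or (3).

\emph{Case $Q2$.} Both $\psi$ and $\cbox G\varphi$ hold at $(M|X,w)$. So for some
epistemic $\chi_i$, the formula $\psi\wedge\bigwedge_{i\notin G}K_i\chi_i$
defines in $M|X$ a set $Y\ni w$ with $(M|Y,w)\models\varphi$. Put
$V'(p_i)=\ext{\chi_i}_{M|X}$. Then $\psi\wedge p_{A\setminus G}$ defines $Y$ in
$M'|X$. In the tame case $\varphi$ is existential, so $(M'|Y,w)\models\varphi$
as before.

\emph{Case $Q3$.} Some $\bigwedge_{i\in G}K_i\chi_i\in\LEL^G$ defines in $M|X$ a
set $Y\ni w$ such that $(M|(Y\cap Z),w)\models\neg\varphi$ for every
$(A\setminus G)$-set $Z\ni w$ of $M|X$. Put $V'(p_i)=\ext{\chi_i}_{M|X}$ and
$V'(q)=Y$. Then $q\wedge E^n(q\leftrightarrow p_G)$ holds at $(M'|X,w)$. In the
tame case $\sigma$ is empty, since a coalition quantifier cannot be inner, and
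$\neg\varphi$ is existential. In both cases, therefore, every
$(A\setminus G)$-set $Z\ni w$ of $M'|X$ is one of $M|X$, and
$(M'|(Y\cap Z),w)\models\neg\varphi$. As $(M'|Z)^q=M'|(Y\cap Z)$, the formula
$\dia{A\setminus G}\dia q\varphi$ fails at $(M'|X,w)$.

Finally, for $Q4$, let $\alpha$ be false at a state of a factual model $M$. Keep
the variables of $\alpha$ and $\theta$, and put $V'(q)=\ext\theta_M$. By
Lemma~\ref{lem:reval}(3), $M'$ is factual and refutes the premise.
\end{proof}

\subsection{Completeness}

Tame formulas are not closed under negation, so the rules of $\F$ do not support
the usual construction of maximal theories with witnesses \cite{apal,ga18}. We
use the step-by-step method instead (see \cite{brv}), and grow a tree to which
only formulas of a suitable shape are added. One construction serves three
settings. In each of them we fix a system, whose derivability is written
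$\vdash$, and a class of \emph{admissible} formulas:
\begin{center}
\begin{tabular}{l|l}
system&$\varphi$ is admissible if\\\hline
$\F$&$\neg\varphi$ is tame\\
$\B$&$\neg\varphi$ is existential\\
$\Fp$&always
\end{tabular}
\end{center}
Each class contains the quantifier-free formulas and is closed under $\wedge$
and $\Kh_a$.

\begin{lemma}\label{lem:laws}
In each system, $[\sigma]$ and $\dia\sigma$ preserve provable implications, and
the following are theorems:
\[
\begin{array}{ll}
\dia\sigma p\leftrightarrow(\dia\sigma\top\wedge p),&
\dia\sigma\neg\varphi\leftrightarrow(\dia\sigma\top\wedge\neg\dia\sigma\varphi),\\
\dia\sigma(\varphi\wedge\psi)\leftrightarrow(\dia\sigma\varphi\wedge\dia\sigma\psi),\quad&
\dia\sigma K_a\varphi\leftrightarrow(\dia\sigma\top\wedge K_a[\sigma]\varphi),\\
{[\sigma]}\varphi\leftrightarrow(\dia\sigma\top\to\dia\sigma\varphi),&
\dia{\sigma\theta}\top\leftrightarrow\dia\sigma\theta.
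\end{array}
\]
\end{lemma}

\begin{proof}
By $R2$ and distribution, each $[\theta]$ is a normal modality. Axiom $A6$ gives
$\dia\theta\varphi\leftrightarrow(\theta\wedge[\theta]\varphi)$. It also gives
$\neg\theta\to[\theta]\neg\neg\varphi$, and hence
$\neg\theta\to[\theta]\varphi$. With $A5$--$A8$ this yields the laws for one
announcement. The general case follows by induction on the length of $\sigma$.
\end{proof}

We use these laws below without further mention.

\begin{definition}[Diagram]
A \emph{diagram} $D$ is a finite undirected tree in which each edge carries an
agent and each node $u$ carries a set $D(u)$ of admissible formulas. The sets
may be infinite, but infinitely many variables must be absent from all of them.

A \emph{finite part} $F$ of $D$ selects a finite $F(u)\subseteq D(u)$ for each
node. Root the tree at $u$. Working up from the leaves, assign to each node $v$
the conjunction of $F(v)$ and of one formula $\Kh_a\delta$ for each child of
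$v$, where $a$ is the agent on the edge to that child and $\delta$ is the
formula assigned to the child. The formula assigned to $u$ is $\delta_u(F)$; it
is admissible. Put
\[
T_D(u)=\{\varphi:\ \vdash\delta_u(F)\to\varphi\text{ for some finite part $F$ of $D$}\}.
\]
The diagram is \emph{consistent} if $\bot\notin T_D(u)$ for all $u$.
\end{definition}

The set $T_D(u)$ contains $D(u)$ and all theorems, is closed under $R0$, and can
only grow when formulas or leaves are added to $D$.

\begin{lemma}\label{lem:edge}
If an $a$-edge joins $u$ and $v$, and $K_a\varphi\in T_D(u)$, then
$K_a\varphi\in T_D(v)$. If $\bot$ belongs to $T_D(u)$ for one node $u$, then it
does so for every node.
\end{lemma}

\begin{proof}
Fix a finite part $F$ and cut the edge. Let $\alpha$ and $\beta$ be the formulas
of the two halves, rooted at $u$ and $v$ respectively. Up to the order of
conjuncts, $\delta_u(F)=\alpha\wedge\Kh_a\beta$ and
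$\delta_v(F)=\beta\wedge\Kh_a\alpha$. Since $\vdash\beta\to K_a\Kh_a\beta$, we
have $\vdash\delta_v(F)\to\Kh_a\delta_u(F)$. So $\chi\in T_D(u)$ implies
$\Kh_a\chi\in T_D(v)$. Now use $\vdash\Kh_aK_a\varphi\to K_a\varphi$ for the
first claim, and $\vdash\neg\Kh_a\bot$ and connectedness for the second.
\end{proof}

Thus consistency can be tested at whichever node is convenient. This is why the
rules need no necessity forms. The next proposition takes the place of the
Lindenbaum Lemma.

\begin{proposition}\label{prop:saturate}
Every consistent diagram $D_0$ begins an increasing sequence of consistent
diagrams $D_k$ such that the sets $T(u)=\bigcup_kT_{D_k}(u)$ have the following
properties.
\begin{enumerate}
\item[(a)] If $\varphi\vee\psi\in T(u)$ and $\varphi,\psi$ are admissible, then
$\varphi\in T(u)$ or $\psi\in T(u)$.
\item[(b)] If $\Kh_a\varphi\in T(u)$ and $\varphi$ is admissible, then
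$\varphi\in T(v)$ for some $v$ joined to $u$ by an $a$-edge.
\item[(c)] Let $\gamma$ be as in $Q1$, $Q2$ or $Q3$. If $\dia\sigma\neg\gamma$
is admissible and belongs to $T(u)$, then, for one choice of the variables $p_i$
and $q$, we have $\dia\sigma\neg\pi_n\in T(u)$ for all $n$.
\item[(d)] In the setting of $\Fp$, for all $u$ and $\theta$ there is a variable
$q$ with $E^n(q\leftrightarrow\theta)\in T(u)$ for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show how to meet a single requirement whose hypothesis holds in a
consistent diagram $D$.

(a) Add $\varphi$ or $\psi$ to $D(u)$. If both results were inconsistent,
Lemma~\ref{lem:edge} would give $\neg\varphi,\neg\psi\in T_D(u)$, and $D$ would
be inconsistent.

(b) Attach a leaf labelled $\{\varphi\}$ to $u$ by an $a$-edge. This adds to
$\delta_u(F)$ at most a conjunct $\Kh_a\varphi$ or $\Kh_a\top$, and both are
already in $T_D(u)$.

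(c) In the setting of $\B$ no such $\dia\sigma\neg\gamma$ is admissible. In the
other settings, choose $p_i$ and $q$ absent from $D$, $\sigma$ and $\gamma$, and
add all the formulas $\dia\sigma\neg\pi_n$ to $D(u)$. They are admissible in the
setting of $\F$ too. Indeed, the quantifiers of $\varphi$ keep their polarity,
and the only new quantifier is $\dia{A\setminus G}$ in $Q3$, which is not inner
because $\sigma$ is then empty.

Suppose that the result is inconsistent. Since $\vdash\pi_m\to\pi_n$ for
$m\le n$, Lemma~\ref{lem:edge} gives a finite part $F$ of $D$ and a single $n$
with
\[
\vdash\delta_u(F)\to[\sigma]\pi_n.
\]
The formula $\delta_u(F)\to[\sigma]\gamma$ contains none of $p_i$, $q$. In the
setting of $\F$ it is tame, because $\delta_u(F)$ and $\dia\sigma\neg\gamma$ are
admissible. So the rule applies, and $[\sigma]\gamma\in T_D(u)$. As
$\dia\sigma\neg\gamma\in T_D(u)$, this contradicts the consistency of $D$.

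(d) Choose $q$ absent from $D$ and $\theta$, and add all the formulas
$E^n(q\leftrightarrow\theta)$ to $D(u)$. An inconsistency would give
$\vdash E^n(q\leftrightarrow\theta)\to\neg\delta_u(F)$ for some $n$ and some
finite part $F$ of $D$. Then $\vdash\neg\delta_u(F)$ by $Q4$, a contradiction.

Each step brings in finitely many variables, so it produces a diagram. Draw the
nodes from a fixed countable set. There are then countably many requirements.
List them so that each appears infinitely often, and at stage $k$ meet the
$k$-th one if its node exists and its hypothesis holds in $D_k$. A hypothesis
that holds in the limit holds from some stage on, so every requirement is met.
\end{proof}

\begin{definition}[The limit model]
Let $W$ be the set of nodes of the union of the $D_k$. Let $u\sim_av$ if every
edge on the path between $u$ and $v$ carries $a$, and let
$V(p)=\{u:p\in T(u)\}$. This defines a connected epistemic model $M$. Put
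$W_\sigma=\{u:\dia\sigma\top\in T(u)\}$ and $M_\sigma=M|W_\sigma$. For empty
$\sigma$ we have $M_\sigma=M$.
\end{definition}

\begin{proposition}[Truth Lemma]\label{prop:truth}
If $\dia\sigma\varphi$ is admissible and belongs to $T(u)$, then $u\in W_\sigma$
and $(M_\sigma,u)\models\varphi$.
\end{proposition}

\begin{proof}
The first part follows from $\vdash\dia\sigma\varphi\to\dia\sigma\top$. Let
$C(\varphi)$ say that the second part holds for both $\varphi$ and
$\neg\varphi$, for all $\sigma$ and $u$. We begin with an observation:
\begin{equation}\label{eq:update}
\text{if $C(\theta)$ holds and $\dia{\sigma\theta}\top$ is admissible, then }
M_{\sigma\theta}=(M_\sigma)^\theta.
\end{equation}
Indeed, $\dia\sigma\theta$ and $\dia\sigma\neg\theta$ are then both admissible;
in the settings of $\F$ and $\B$ they are quantifier-free. By (a), one of them
belongs to $T(u)$ whenever $u\in W_\sigma$. By $C(\theta)$, therefore,
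$(M_\sigma,u)\models\theta$ iff $\dia\sigma\theta\in T(u)$ iff
$u\in W_{\sigma\theta}$.

We prove $C$ by structural induction, first for quantifier-free formulas and
then for all formulas. Thus (\ref{eq:update}) is available for epistemic
$\theta$ in the quantifier cases. The formulas to which we apply the induction
hypothesis are admissible: every remaining quantifier keeps its polarity, none
becomes inner that was not inner before, and all newly announced formulas are
epistemic.

\emph{Boolean cases.} The case of $\top$ is immediate. The case of a variable
follows from the definition of $V$ and the consistency of $T(u)$. Since
$\vdash\dia\sigma\neg\neg\varphi\leftrightarrow\dia\sigma\varphi$, the statement
$C(\varphi)$ implies $C(\neg\varphi)$. If
$\dia\sigma(\varphi\wedge\psi)\in T(u)$, then $T(u)$ contains both
$\dia\sigma\varphi$ and $\dia\sigma\psi$. If
$\dia\sigma\neg(\varphi\wedge\psi)\in T(u)$, then by (a) it contains
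$\dia\sigma\neg\varphi$ or $\dia\sigma\neg\psi$. In both cases the induction
hypothesis applies.

\emph{Case $K_a\varphi$.} Let $\dia\sigma K_a\varphi\in T(u)$ and
$u\sim_av\in W_\sigma$. Then $K_a[\sigma]\varphi\in T(u)$, so
$[\sigma]\varphi\in T(v)$ by Lemma~\ref{lem:edge} and $A2$. Hence
$\dia\sigma\varphi\in T(v)$ and $(M_\sigma,v)\models\varphi$. If instead
$\dia\sigma\neg K_a\varphi\in T(u)$, then $\Kh_a\dia\sigma\neg\varphi\in T(u)$.
By (b), $\dia\sigma\neg\varphi\in T(v)$ for some $v\sim_au$, and so
$(M_\sigma,v)\models\neg\varphi$.

\emph{Case $[\theta]\varphi$.} Let $\dia\sigma[\theta]\varphi\in T(u)$ and
$(M_\sigma,u)\models\theta$. By (\ref{eq:update}), $u\in W_{\sigma\theta}$. Hence
$\dia{\sigma\theta}\varphi\in T(u)$, and $\varphi$ holds at $u$ in
$M_{\sigma\theta}=(M_\sigma)^\theta$. If instead
$\dia\sigma\neg[\theta]\varphi\in T(u)$, then
$\dia{\sigma\theta}\neg\varphi\in T(u)$. So $u$ is a state of
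$(M_\sigma)^\theta$ and falsifies $\varphi$ there.

\emph{Case $[G]\varphi$.} If $\dia\sigma[G]\varphi\in T(u)$, then
$\dia\sigma[\psi]\varphi\in T(u)$ for all $\psi\in\LEL^G$ by $A10$. If
$\dia\sigma\neg[G]\varphi\in T(u)$, then $\dia\sigma\neg[p_G]\varphi\in T(u)$
for some variables $p_i$, by (c) for $Q1$. In both cases we conclude by the
argument of the previous case, which uses only $C(\varphi)$ and
(\ref{eq:update}).

\emph{Case $\cbox G\varphi$.} Let $\dia\sigma\cbox G\varphi\in T(u)$, and let
$\psi\in\LEL^G$ be true at $(M_\sigma,u)$. By (\ref{eq:update}),
$\dia\sigma\psi\in T(u)$, and so
$\dia\sigma\neg(\psi\to\neg\cbox G\varphi)\in T(u)$. By (c) for $Q2$, we get
$\dia\sigma\dia{\psi\wedge p_{A\setminus G}}\varphi\in T(u)$. By $C(\varphi)$ and
(\ref{eq:update}),
$(M_\sigma,u)\models\dia{\psi\wedge p_{A\setminus G}}\varphi$. Thus
$p_{A\setminus G}$ is the required reply to $\psi$.

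Now let $\dia\sigma\neg\cbox G\varphi\in T(u)$. By (c) for $Q3$, there are
variables $p_i$ and $q$ such that $T(u)$ contains
\[
\dia\sigma\bigl(q\wedge E^n(q\leftrightarrow p_G)\bigr)\ \text{ for every }n,
\qquad\text{and}\qquad\dia\sigma[A\setminus G][q]\neg\varphi.
\]
By $C$ for epistemic formulas, $q$ and $p_G$ are true at $(M_\sigma,u)$ and
agree on the whole component of $u$ in $M_\sigma$. Let
$\chi\in\LEL^{A\setminus G}$ be true at $(M_\sigma,u)$. Two applications of
(\ref{eq:update}) give $M_{\sigma\chi q}=(M_\sigma)^{\chi\wedge q}$, and this
model contains $u$. By $A10$, then, $\dia{\sigma\chi q}\neg\varphi\in T(u)$, so
$\varphi$ is false at $u$ in $(M_\sigma)^{\chi\wedge q}$. The component of $u$
in this model equals its component in $(M_\sigma)^{p_G\wedge\chi}$. By
Lemma~\ref{lem:component}, $\varphi$ is false at $u$ in the latter model too.
Hence no reply to $p_G$ makes $\varphi$ true, and
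$(M_\sigma,u)\models\neg\cbox G\varphi$.
\end{proof}

We can now prove the main result. We say that $\varphi$ is \emph{derivable from}
$\Gamma$ if $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite
$\Gamma_0\subseteq\Gamma$. It \emph{follows from} $\Gamma$ on a class of models
if it is true at every state of such a model at which all of $\Gamma$ is true.

\begin{proposition}[Completeness]\label{prop:complete}
Suppose that infinitely many variables do not occur in $\Gamma$.
\begin{enumerate}
\item Let $\varphi$ and the negations of all members of $\Gamma$ be tame. Then
$\varphi$ follows from $\Gamma$ on all epistemic models iff it is derivable from
$\Gamma$ in $\F$.
\item Let $\varphi$ and the negations of all members of $\Gamma$ be existential.
Then $\varphi$ follows from $\Gamma$ on all epistemic models iff it is derivable
from $\Gamma$ in $\B$.
\item For arbitrary $\varphi$, the formula $\varphi$ follows from $\Gamma$ on
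factual models iff it is derivable from $\Gamma$ in $\Fp$.
\end{enumerate}
In particular, a tame or existential formula is valid iff it is a theorem of
$\F$, and any formula is valid on factual models iff it is a theorem of $\Fp$.
\end{proposition}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, suppose that
$\varphi$ is not derivable from $\Gamma$. Then a single node $u$ labelled
$\Gamma\cup\{\neg\varphi\}$ is a consistent diagram in the relevant setting.
Apply Proposition~\ref{prop:saturate}, and let $M$ be the limit model. By
Proposition~\ref{prop:truth} with empty $\sigma$, the state $u$ satisfies
$\Gamma$ and $\neg\varphi$. In the third setting, property (d) and
Proposition~\ref{prop:truth} give, for each $\theta$, a variable $q$ with
$(M,u)\models E^n(q\leftrightarrow\theta)$ for all $n$. Since $M$ is connected,
$\ext\theta_M=V(q)$. So $M$ is factual.
\end{proof}

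\subsection{Sharpness}

Over all epistemic models, the syntactic conditions of
Proposition~\ref{prop:complete} do not tolerate a single exception.

\begin{proposition}\label{prop:hard}
Let $|A|\ge2$ and $\emptyset\ne G\subseteq A$. Validity is $\Pi^1_1$-hard for
formulas in which all announced formulas are Boolean and there are exactly three
quantifier occurrences: a negative $[G]$ that is not inner, a positive inner
$[G]$, and a negative inner $[G]$. None of them needs to be in the scope of
another.
\end{proposition}

\begin{proof}
Appendix~\ref{app:tiling} describes a $\Sigma^1_1$-hard tiling problem.
Appendix~\ref{app:hard} computes from each instance a formula $\Phi$ such that
$\neg\Phi$ has the stated shape, and shows that $\Phi$ is satisfiable iff the
instance has a solution (Propositions~\ref{prop:model} and~\ref{prop:extract}).
\end{proof}

Only the third occurrence prevents these formulas from being tame, and only the
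second prevents them from being existential. The theorems of a finitary system
are recursively enumerable, and a $\Pi^1_1$-hard set is not. This gives the
following.

\begin{corollary}
Let $|A|\ge2$. No finitary system that is sound on all epistemic models proves
every valid formula that is tame except for one quantifier occurrence. The same
holds with `existential' in place of `tame'.
\end{corollary}

\section{Conclusion}

We have given finitary rules for group and coalition announcements in the
original language of $\mathbf{CoGAL}$. With a syntactic side condition, they are
sound on all epistemic models and complete for tame and for existential
formulas. Without it, and together with a naming rule, they axiomatise the whole
language over factual models. With two or more agents, the restrictions on
formulas and on models cannot both be dropped.

Other fragments may still have finitary axiomatisations. Our lower bound uses
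inner quantifiers of both polarities, and we do not know what happens when the
quantifiers on the initial model are unrestricted and all inner ones are
negative occurrences of $[G]$. Our soundness and completeness proofs also rely
on an infinite supply of variables, and they do not cover the case of
finite~$P$.

\appendix

\section{A Tiling Problem}\label{app:tiling}

Let $e=(1,0)$ and $e'=(0,1)$. An \emph{instance} consists of a finite set $T$ of
tiles, a set $B\subseteq T^4$ of blocks, and sets $I,R\subseteq T$ of
\emph{initial} and \emph{marked} tiles. A \emph{solution} is a map
$\tau:\mathbb Z^2\to T$ such that $\tau(0,0)\in I$, every row contains a marked
tile, and
\[
(\tau(z),\tau(z+e),\tau(z+e'),\tau(z+e+e'))\in B\quad\text{for all }z.
\]

\begin{lemma}
It is $\Sigma^1_1$-hard to decide whether an instance has a solution.
\end{lemma}

\begin{proof}
Harel \cite{harel} proved the following problem $\Sigma^1_1$-complete: given a
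finite set $T_0$ of Wang tiles and $t_0\in T_0$, is there a tiling of
$\mathbb N^2$ with $t_0$ infinitely often in the bottom row? Let a new tile be a
member of $T_0$ or a blank, together with three bits $\beta,\lambda,\rho$. The
blocks express the following conditions at every $z$.
\begin{itemize}
\item If $z$ is not blank, then $z+e$ and $z+e'$ are not blank and match it.
\item $\beta(z)\Rightarrow\beta(z+e)$, $\ \lambda(z)\Rightarrow\lambda(z+e)$, and
$\lambda(z+e+e')\Rightarrow\lambda(z)$.
\item $\rho(z+e')\Rightarrow\rho(z)$ and $\rho(z)\Rightarrow\lambda(z)$. If
$\rho(z)$ and $\beta(z)$, then $z$ carries $t_0$.
\end{itemize}
The initial tiles are the non-blank ones with $\beta$ and without $\lambda$. The
marked tiles are those with $\rho$.

A solution tiles $\mathbb N^2$ with $T_0$. Let $n\ge0$, and choose $m$ with
$\rho(m,n)$. Then $\lambda(m-n,0)$ holds, so $m>n$, because $\lambda$ propagates
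to the right and fails at the origin. Also $\rho(m,0)$ and $\beta(m,0)$ hold, so
$(m,0)$ carries $t_0$. Thus $t_0$ recurs. Conversely, extend a recurring tiling
by blanks. Let $\beta(m,n)$ mean $n=0$, let $\lambda(m,n)$ mean $m>n$, and let
$\rho(m,n)$ mean that $m>n$ and $(m,0)$ carries $t_0$. This is a solution.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We follow \cite{undec,gk} in representing a grid cell by an equivalence class,
and in using a quantifier to test that two routes lead to matching cells.
Galimullin and Kuijer \cite{gk} obtain $\Sigma^1_1$-hardness with three agents
and common knowledge. We replace common knowledge by a formula saying that two
states can be separated after one update but not after another. Related effects
of the finite depth of announcements are exploited in \cite{kuijer,fmp}.

Fix an instance, an agent $a\in G$ and an agent $b\ne a$. Let $t$ range over
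$T$, $c$ over $(\mathbb Z/9\mathbb Z)^2$, $d$ over $\{\pm e,\pm e'\}$, and $j$
over $\{1,\dots,13\}$. We use distinct variables $h_{t,c}$, $s_d$ and $f_j$,
called \emph{sorts}, and the abbreviations
\[
\begin{array}{lll}
h:=\bigvee_{t,c}h_{t,c},&r:=\bigvee_{t\in R}\bigvee_ch_{t,c},&\wire:=s_e\vee s_{-e},\\[3pt]
\tile_t:=\Kh_b\bigvee_ch_{t,c},\quad&\pos_c:=\Kh_b\bigvee_th_{t,c},\quad&
N\varphi:=\neg h\wedge\Eh(\neg h\wedge\varphi),\\[3pt]
\multicolumn{3}{l}{S_d\varphi:=\Kh_b(s_d\wedge\Kh_a(s_{-d}\wedge\varphi)).}
\end{array}
\]
States satisfying $h$ are \emph{hub states}, and the others are \emph{ordinary}.
A path is ordinary if all its states are. For $k\ge1$, the formula $N^k\varphi$
says that an ordinary path of length at most $k$ leads to a $\varphi$-state. For
$z=(m,n)$, let $S^z$ consist of $|m|$ operators $S_{\pm e}$ followed by $|n|$
operators $S_{\pm e'}$, with the signs of $m$ and $n$.

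The epistemic formula $\mathit{Grid}$ is the conjunction of the following, for
all values of the indices.
\begin{enumerate}
\item[(G1)] Exactly one sort is true, and exactly one of the formulas
$\Kh_bh_{t,c}$ is true.
\item[(G2)] $\Kh_bs_d\wedge\Kh_bf_j$.
\item[(G3)] $(s_d\wedge\pos_c)\to(\Kh_as_{-d}\wedge K_a(s_{-d}\to\pos_{c+d}))$.
\item[(G4)] $(f_j\wedge\pos_c)\to K_a(f_j\wedge\pos_c)$.
\item[(G5)] $(\wire\wedge\pos_c)\to E(\wire\to(\pos_{c-e}\vee\pos_c\vee\pos_{c+e}))$.
\item[(G6)] $(\wire\wedge\Eh r)\to\Kh_br$.
\item[(G7)] $(\pos_c\wedge N^3(\pos_c\wedge\tile_t))\to\tile_t$.
\item[(G8)] $\bigvee_{(t_1,t_2,t_3,t_4)\in B}(\tile_{t_1}\wedge S_e\tile_{t_2}
\wedge S_{e'}\tile_{t_3}\wedge S_eS_{e'}\tile_{t_4})$.
\end{enumerate}
The epistemic formula $\mathit{Test}$ is the conjunction of all instances of
\begin{enumerate}
\item[(T1)] $\Eh^5(\Kh_bh\wedge\Kh_bf_j)\to\Kh_a\Kh_bf_j$,
\item[(T2)] $E^4\bigl((\pos_c\wedge N^8(\pos_c\wedge\Kh_bf_j))\to\Kh_bf_j\bigr)$.
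\end{enumerate}
Let $L$ be the prefix $K_{a_1}\cdots K_{a_m}$, where $A=\{a_1,\dots,a_m\}$. By
reflexivity $L^5\varphi$ implies $E^5\varphi$, but it contains only one copy of
$\varphi$. Finally, put
\begin{align*}
\mathit{Reach}&:=(s_e\wedge\neg\Kh_br)\to
\bigl([\wire\vee r]\neg[G]\Kh_bs_{-e}\ \wedge\ [\wire][G]\Kh_bs_{-e}\bigr),\\
\Phi&:=h\wedge\bigvee_{t\in I}\tile_t\ \wedge\ E^6\mathit{Grid}\ \wedge\
L^5\mathit{Reach}\ \wedge\ [G]\mathit{Test}.
\end{align*}
Then $\neg\Phi$ has the shape required in Proposition~\ref{prop:hard}.

\begin{proposition}\label{prop:model}
If the instance has a solution $\tau$, then $\Phi$ is satisfiable.
\end{proposition}

\begin{proof}
For each $z\in\mathbb Z^2$, take a \emph{cell} of states $(z,h)$, $(z,s_d)$ and
$(z,f_j)$. The only variables true at these states are $h_{\tau(z),\,z\bmod9}$,
$s_d$ and $f_j$ respectively. The classes of $b$ are the cells. The classes of
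every other agent are the set of all hub states, the pairs
$\{(z,s_d),(z+d,s_{-d})\}$, and the singletons $\{(z,f_j)\}$. Call this model
$M$, and let $o=((0,0),h)$.

A step on an ordinary path changes each coordinate by at most one. So two states
with the same position modulo $9$ that are joined by an ordinary path of length
at most $8$ lie in the same cell. This gives (G7) everywhere, and the other
conjuncts of $\mathit{Grid}$ hold everywhere by construction. It also gives (T2)
in every restriction of $M$, since $\pos_c$ can hold in a restriction only where
it holds in $M$. Formula (T1) holds at $o$ in every restriction containing $o$,
because all remaining hub states are $a$-related to $o$. Hence
$(M,o)\models[G]\mathit{Test}$.

It remains to check $\mathit{Reach}$ at a state $w=(z,s_e)$ with $\tau(z)$
unmarked. In $M^{\wire}$, every class of every agent consists of one $s_e$-state
and one $s_{-e}$-state. By induction, states of the same sort agree on all
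epistemic formulas, and each $K_i\psi$ is true everywhere or nowhere. So the
only $G$-set containing $w$ is the whole domain, and $[G]\Kh_bs_{-e}$ holds
at~$w$.

In $M^{\wire\vee r}$, the formula $S^{ke}\Kh_br$ holds in a cell $y$ iff
$\tau(y+ke)$ is marked. The row of $z$ has both marked and unmarked tiles. So for
some $k\in\mathbb Z$, exactly one of $\tau(z+ke)$ and $\tau(z+(k-1)e)$ is marked.
Thus some epistemic formula $\mu$ is true in the cell $z$ and false in the cell
$z-e$. Then $K_a(s_e\to\mu)$ is true at $w$ and false at $(z,s_{-e})$. If $a$
announces it and the other members of $G$ announce $K_i\top$, then
$\Kh_bs_{-e}$ becomes false at $w$. So $\mathit{Reach}$ holds everywhere, and
$(M,o)\models\Phi$.
\end{proof}

\begin{proposition}\label{prop:extract}
If $\Phi$ is satisfiable, then the instance has a solution.
\end{proposition}

\begin{proof}
Let $(M,o)\models\Phi$. By Lemma~\ref{lem:component} we may assume that $M$ is
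connected. For an epistemic formula $\psi$, put
\[
X_{j,\psi}=\ext{\Kh_a(f_j\to\Kh_b\psi)}_M.
\]
This is a $G$-set, since $\Kh_a\chi$ is equivalent to $K_a\Kh_a\chi$. It contains
every state that satisfies $\neg f_j$ or $\Kh_b\psi$. Those of its states that
satisfy $K_af_j$ also satisfy $\Kh_a\Kh_b\psi$. As $o$ is a hub state, it
belongs to $X_{j,\psi}$ by (G1), and $(M|X_{j,\psi},o)\models\mathit{Test}$.

\medskip\noindent
\emph{Step 1: an epistemic formula that is true somewhere is true within
distance $4$ of $o$.}
First let $\psi$ hold at the end $v$ of a path of length $5$ from $o$. Each
state within distance $6$ has exactly one sort, so some $f_j$ is false along the
path. The set $X_{j,\psi}$ contains the path. By (G1) and (G2), it also contains
a hub state and an $f_j$-state of the $b$-class of $v$. By (T1), it contains an
$f_j$-state within distance $2$ of $o$. This state satisfies $K_af_j$ in $M$ by
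(G1) and (G4), and hence $\Kh_a\Kh_b\psi$. So $\psi$ holds within distance $4$.

If $\psi$ holds at distance $n\ge5$, the same argument applied to
$\Eh^{n-5}\psi$ shows that $\psi$ holds within distance $n-1$. The claim follows
by induction. Applied to $\neg\mathit{Grid}$, it shows that $\mathit{Grid}$
holds everywhere. In particular, each $b$-class has a unique tile and a unique
position.

\medskip
Call two states \emph{$k$-close} if they have the same position and are joined
by an ordinary path of length at most $k$. Call an epistemic formula
\emph{steady} if all $3$-close states agree on it. By (G7), each $\tile_t$ is
steady.

\medskip\noindent
\emph{Step 2: $8$-close states agree on every steady formula $\psi$.}
Otherwise $\pos_c\wedge\neg\psi\wedge N^8(\pos_c\wedge\psi)$ is true somewhere,
for some $c$. By Step~1, it is true at a state $u$ within distance $4$ of $o$.
Take a path of length at most $4$ from $o$ to $u$, and an ordinary path of
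length at most $8$ from $u$ to a state $v$ satisfying $\pos_c\wedge\psi$. They
have at most $12$ states other than $o$, so some $f_j$ is false along both.

The set $X=X_{j,\neg h\wedge\psi}$ contains both paths, all hub states, and the
$f_j$-states in the $b$-class of $v$. In particular, positions are unchanged in
$M|X$. By (T2), $X$ contains an $f_j$-state $u_1\sim_bu$. By (G4), there are
states $u_1\sim_au_2\sim_bu_3$ in $M$ such that $u_2$ is an $f_j$-state of
position $c$ and $u_3$ satisfies $\neg h\wedge\psi$. Then $u$ and $u_3$ are
$3$-close and disagree on $\psi$, a contradiction.

\medskip\noindent
\emph{Step 3: an action of $\mathbb Z^2$.}
For an ordinary state $u$, call $v$ a \emph{$d$-successor} of $u$ if $v$
satisfies $s_{-d}$ and $u\sim_bu'\sim_av$ for some $s_d$-state $u'$. By (G2) and
(G3), $d$-successors exist, and their position is that of $u$ plus $d$. If two
states are $3$-close or equal, their $d$-successors are $7$-close. So for steady
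$\psi$, Step~2 shows that $S_d\psi$ is steady, and that it holds at $u$ iff
$\psi$ holds at any chosen $d$-successor of $u$.

Identify ordinary states that agree on all steady formulas, and write $[u]$ for
the class of $u$. By the previous paragraph, taking a $d$-successor is a
well-defined map on classes. A $d$-step followed by a $(-d)$-step ends $4$-close
to where it began. An $e$-step and an $e'$-step, taken in the two possible
orders, end at $8$-close states. By Step~2, the maps therefore define an action
$x\mapsto z\cdot x$ of $\mathbb Z^2$ on classes.

Let $\tau_x(z)$ be the tile of $z\cdot x$. Then $S^z\tile_t$ holds at an ordinary
state $u$ iff $\tau_{[u]}(z)=t$. By (G8), all blocks of each $\tau_x$ belong to
$B$.

\medskip\noindent
\emph{Step 4: if $u$ is ordinary and within distance $4$ of $o$, then row $0$ of
$\tau_{[u]}$ has a marked tile.}
Take an $s_e$-state $w\sim_bu$. Then $[w]=[u]$, and $w$ satisfies
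$\mathit{Reach}$. If $w$ satisfies $\Kh_br$, its own tile is marked. Otherwise
$[G]\Kh_bs_{-e}$ has different truth values at $w$ in $M^{\wire\vee r}$ and in
$M^{\wire}$. By Lemma~\ref{lem:component}, the components of $w$ in these models
differ. So a path of $\wire$-states leads from $w$ to a state $v$ adjacent to an
$r$-state. By (G6), the tile of $v$ is marked.

Let $y,y'$ be consecutive states on this path. By (G5), $y'$ is $3$-close to
$y$, to an $e$-successor of $y$, or to a $(-e)$-successor of $y$. Hence
$[v]=(m,0)\cdot[u]$ for some $m$, as required.

\medskip\noindent
\emph{Step 5: marking every row.}
A single $\tau_x$ need not have a marked tile in every row, so we build a
solution from finite pieces. Call a finite partial map $\kappa$ from
$\mathbb Z^2$ to $T$ \emph{realised} if $\kappa\subseteq\tau_x$ for some class
$x$. Given such $\kappa$ and $x$, and $n\in\mathbb Z$, the epistemic formula
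\[
\neg h\wedge\bigwedge_{z\in\operatorname{dom}\kappa}S^{z-ne'}\tile_{\kappa(z)}
\]
holds at the members of $(ne')\cdot x$. By Step~1, it holds at some $u$ within
distance $4$ of $o$. Put $x'=(-ne')\cdot[u]$. Then $\kappa\subseteq\tau_{x'}$,
and row $n$ of $\tau_{x'}$ has a marked tile by Step~4. So $\kappa$ has a
realised extension with a marked tile in row $n$. It also has realised
extensions defined on any given finite set.

Start with the map that assigns the tile of $o$ to the origin. This tile is
initial, and the map is realised by the class of any ordinary state $b$-related
to $o$. At stage $k$, pass to a realised extension that is defined on
$[-k,k]^2$ and has marked tiles in rows $k$ and $-k$. The union of these maps is
total and has a marked tile in every row. Each of its blocks occurs in some
$\tau_x$, and so belongs to $B$. It is therefore a solution.
\end{proof}

\end{document}
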